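# Adam Loses a Factor of the Dimension to AdaSGD in a Random Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Mohamadi and Li traced the advantage of Adam to smoothness in $\ell_\infty$ geometry. They also observed that after a random rotation of the loss, Adam falls behind even AdaSGD, which uses a single adaptive step size. Their smoothness constant cannot produce this order. We prove that the order holds in the worst case and determine the gaps. Consider losses on $\mathbb R^d$ whose Hessians are dominated by a diagonal matrix of bounded trace. To make the $\ell_1$ norm of the gradient sufficiently small, Adam, AdaSGD and Haar-rotated Adam need numbers of steps in the ratio $1:d:d^2$, up to constants. More generally, using $B\ge3$ equal blocks gains a factor $B$ over AdaSGD in the original basis and loses a factor $B$ in a random one. The lower bound covers every constant learning rate and allows momentum. The hard loss is fixed before the rotation is drawn, and it reads hidden axes off the iterates.

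## 1 Introduction

Adam (Kingma and Ba, 2015) is the standard optimizer for language models, and its updates depend on the coordinate system. Xie, Mohamadi and Li (2024), henceforth XML, showed that this dependence matters. On GPT-2, Adam beats the rotation-equivariant method AdaSGD (Wang and Wiens, 2020), which in turn beats Adam on a randomly rotated loss. They explained the first comparison with a convergence theorem for blockwise Adam. It depends on a smoothness constant $H(L,\Phi)$ attached to the partition $\Phi$ of the coordinates.

The second comparison is not explained by this constant. For every rotation $R$,
$$H(L\circ R,\Phi_{\rm Adam})\le d\sup_x\|\nabla^2L(x)\|=H(L,\Phi_{\rm AdaSGD}).$$
The remaining difference between the two guarantees is the norm. The theorem controls $\|R^\top\nabla L\|_1$ for rotated Adam and $\sqrt d\,\|\nabla L\|_2$ for AdaSGD. For a fixed vector and a Haar-random $R$, these agree up to a constant with overwhelming probability. This suggests that the theorem could be sharpened, and leads to the question:

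> *In a uniformly random basis, is Adam guaranteed to converge as fast as AdaSGD?*

We show that it is not, and that the guarantee of XML cannot be improved by more than a constant. The gradient along the trajectory is not a fixed vector. A loss that knows nothing about $R$ can steer the optimizer to a region where the gradient points along one hidden axis.

| Algorithm | Worst-case $\min_t\lVert\nabla L(x_t)\rVert_1$, in units of $\sqrt{H\Delta/T}$ | Steps, relative to Adam |
|---|---|---|
| Adam | $\Theta(1)$ | $1$ |
| $B$ blocks | $\Theta(\sqrt{d/B})$ | $d/B$ |
| AdaSGD | $\Theta(\sqrt d)$ | $d$ |
| $B\ge3$ blocks, random basis | $\Theta(\sqrt{dB})$ | $dB$ |
| Adam, random basis | $\Theta(d)$ | $d^2$ |

*Table 1. Rates with the best constant learning rate for $T\ge{\rm poly}(d)$, over losses with $H(L,\Phi_{\rm Adam})\le H$ and initial gap at most $\Delta$.*

Our contributions are as follows.

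1. We determine the worst-case rate of randomly rotated Adam (Theorem 3.2).
2. We extend the result to blockwise Adam. After a random rotation, the number of steps grows linearly with the number of blocks (Theorem 3.3), although refining a partition never increases $H(L,\Phi)$.
3. We deduce a Euclidean statement. No distribution of the basis, chosen independently of the loss, gives Adam a dimension-free rate (Corollary 3.4).

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B(x,r)$ for a closed ball, and $e_i$ for the standard basis vectors. For a symmetric matrix, $|M|=(M^2)^{1/2}$. The point of $[a,b]$ nearest to $s$ is ${\rm clamp}(s;a,b)$. Positive constants $c,C$ depend only on $\beta_1,\beta_2$ and may change between occurrences. The symbol ${\rm poly}$ denotes a quantity bounded by $d$ to an absolute power.

**Losses.** The class $\mathcal F(H,\Delta)$ consists of the $C^2$ losses $L$ such that $L(0)-\inf L\le\Delta$, and $|\nabla^2L(x)|\preceq\Lambda$ for all $x$ and one diagonal $\Lambda$ with ${\rm Tr}\,\Lambda\le H$. The second condition is $H(L,\Phi_{\rm Adam})\le H$ in the notation of XML. Gradients are exact.

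**Rotation.** Let $d=Bk$ and split the coordinates into $B$ consecutive blocks of size $k$. For $R\in O(d)$, run blockwise Adam on $y\mapsto L(Ry)$ from $0$, and put $x_t=Ry_t$. Let $P_b$ project onto the span of the columns of $R$ in block $b$. We call these subspaces the *hidden blocks*. With $g_t=\nabla L(x_{t-1})$, $m_{0,b}=0$, $v_{0,b}=v_0$ and $0/0=0$, the algorithm is
$$
\begin{aligned}
m_{t,b}&=\beta_1m_{t-1,b}+(1-\beta_1)P_bg_t,\\
v_{t,b}&=\beta_2v_{t-1,b}+(1-\beta_2)\|P_bg_t\|^2/k,\\
x_t&=x_{t-1}-\eta\sum_b\frac{m_{t,b}}{\sqrt{v_{t,b}+\epsilon}}.
\end{aligned}
$$
Adam is the case $B=d$. AdaSGD is the case $B=1$, where $R$ has no effect. We write the update as $x_t=x_{t-1}-\bar\eta z_t$, and set
$$\bar\eta=\eta\sqrt k,\qquad \nu=\sqrt{k(v_0+\epsilon)}.$$

**Assumption 2.1.** We have $0\le\beta_1<\sqrt{\beta_2}<1$ or $\beta_1=\beta_2=0$. Also $v_0,\epsilon\ge0$ and $v_0+\epsilon\le H\Delta/T^3$. Finally, $d\ge d_0(\beta_1,\beta_2)$ and $T\ge d^{C_*}$ for a sufficiently large absolute constant $C_*$.

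This assumption is in force in all theorems. Minima over $t$ range over $0\le t\le T$.

## 3 Main Results: Convergence Rates of Rotated Adam

### 3.1 Warmup: the original basis

The first three rows of Table 1 follow from standard arguments, given in Appendix A.

**Theorem 3.1.** Let $R=I$.

(i) For $\eta=\sqrt{\Delta/(kHT)}$ and every $L\in\mathcal F(H,\Delta)$,
$$\min_t\|\nabla L(x_t)\|\le C\sqrt{\frac{H\Delta}T},\qquad \min_t\|\nabla L(x_t)\|_1\le C\sqrt{\frac dB\cdot\frac{H\Delta}T}.$$

(ii) For every $\eta>0$, some $L\in\mathcal F(H,\Delta)$ has $\min_t\|\nabla L(x_t)\|_1\ge c\sqrt{(d/B)H\Delta/T}$.

The proof of (ii) computes the iterates in advance and fits a loss through them. In a random basis the iterates cannot be computed in advance.

### 3.2 Main result: Adam in a random basis

**Theorem 3.2 (Main, Adam).** Let $B=d$. For every $\eta>0$ there is a loss $L\in\mathcal F(H,\Delta)$ such that, with probability at least $0.9$ over a Haar-random $R$,
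$$\min_t\|\nabla L(x_t)\|_1\ge c\,d\sqrt{H\Delta/T}.$$
For $\eta=\sqrt{\Delta/(dHT)}$, the reverse inequality holds with a constant $C$, for all $R$ and all $L\in\mathcal F(H,\Delta)$.

**Dependence on the hyperparameters.** The theorem includes SignGD, RMSProp, and Adam with the usual momentum parameters. The hard loss may depend on the hyperparameters and on $T$, but not on $R$. Some restriction on $\epsilon$ is natural, since for large $\epsilon$ Adam approaches gradient descent with momentum. The allowed range includes $\epsilon=0$ with inverse-polynomial $v_0$, which is the regime of Corollary 3.7 of XML.

### 3.3 A unified bound for blockwise Adam

Theorem 3.2 is the case $B=d$ of the following result.

**Theorem 3.3 (Main, blockwise Adam).** Let $B\ge3$ divide $d$.

(i) For $\eta=\sqrt{\Delta/(dHT)}$, every $R$ and every $L\in\mathcal F(H,\Delta)$, we have $\min_t\|\nabla L(x_t)\|_1\le C\sqrt{dB\,H\Delta/T}$.

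(ii) For every $\eta>0$ there is an $L\in\mathcal F(H,\Delta)$ such that, with probability at least $0.9$ over a Haar-random $R$,
$$\min_t\|\nabla L(x_t)\|_1\ge c\sqrt{dB\,H\Delta/T}.$$

The separation from AdaSGD persists under a rotation-invariant criterion.

**Corollary 3.4.** Let $B\ge3$, let $\eta>0$, and let $R$ have any distribution on $O(d)$. There is a loss with $\|\nabla^2L\|\le H$ and $L(0)-\inf L\le\Delta$ on which, with probability at least $0.9$,
$$\min_t\|\nabla L(x_t)\|\ge c\sqrt{B\,H\Delta/T}.$$
On the same loss, AdaSGD with learning rate $\sqrt{\Delta/(dHT)}$ attains $C\sqrt{H\Delta/T}$.

*Proof.* Take $L$ from Theorem 3.3(ii) and use $\|g\|\ge\|g\|_1/\sqrt d$. If $Q$ is Haar and independent of $R$, then $QR$ is Haar. Hence $L\circ Q$ works for some fixed $Q$. The last claim follows from Theorem 3.1(i) and the rotation equivariance of AdaSGD. ∎

**What cannot be improved.** Without noise, and with $H(L\circ R,\Phi)\le dH$, Theorem 3.11 of XML bounds $\sum_b\|P_b\nabla L\|$ by $O(\sqrt{BH\Delta/T})$. If the gradient were spread evenly over the hidden blocks, its Euclidean norm would be smaller by $\sqrt B$. Corollary 3.4 shows that a random rotation guarantees none of this saving.

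**The rotation has to be fixed.** Suppose SignGD draws a fresh Haar rotation at each step. Then its expected decrease is at least $c\eta\sqrt d\,\|\nabla L\|-H\eta^2d/2$, which gives the Euclidean rate of AdaSGD. So the slowdown comes from reusing the rotation, as the experiments of XML do.

### 3.4 Proof sketch of Theorem 3.3

Suppose the loss knew a unit vector $u$ inside one hidden block. Such a vector is dense in the original coordinates, so a gradient $\gamma u$ has $\ell_1$ norm about $\gamma\sqrt d$. The loss could then delay convergence in two ways.

- The iterate moves only $O(\bar\eta)$ per step along $u$. If $\gamma\bar\eta T\lesssim\Delta$, it cannot reach the end of a slope in that direction.
- A tiny extra gradient along $e_1$ makes the other blocks move the first coordinate by about $\bar\eta\sqrt B$ per step. A staircase in that coordinate, flat at the iterates and of curvature $H$, adds about $H\bar\eta^2B$ to the loss per step. If $H\bar\eta B\gtrsim\gamma$, this cancels all progress.

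For $\gamma\approx\sqrt{BH\Delta/T}$, one of the two applies to every learning rate.

The main task is to find $u$. On the cone $\|x\|$, all hidden blocks shrink at the same speed, so the iterate approaches the apex inside the block that started largest. We catch the iterate there in a randomly shifted grid of valleys. The valley it falls into records $u$ to high accuracy, and each valley leads to a continuation built for the value it records. The gradient stays large throughout.

The outcome is two statements in normalized units. *Typical* rotations are defined in Lemma A.3 and have probability at least $0.98$. The randomness of $F$ below is independent of $R$.

**Proposition 3.5 (Slow channel).** There is a random smooth, poly-Lipschitz $F$ with $F(0)=0$ and $\|\nabla^2F\|\le1$ that has the following property. For typical $R$, $\bar\eta\le1$ and $\nu\le1$, with probability at least $0.95$, for all $t\ge0$,
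$$\|\nabla F(x_t)\|_1\ge d^{3/2}B,\qquad F(x_t)\ge-{\rm poly}-CdBt.$$

**Proposition 3.6 (Trap).** There is a random smooth, poly-Lipschitz $F$ with $F(0)=0$ whose Hessian at each point has the form
$$a\,\hat e\hat e^\top+E,\qquad |a|\le Cd,\quad\|\hat e-e_1\|\le80/\sqrt d,\quad\|E\|\le C,\tag{1}$$
and which has the following property. For typical $R$, $\bar\eta=1$ and $\nu$ below a fixed inverse power of $d$, with probability at least $0.95$, for all $t\ge0$,
$$\|\nabla F(x_t)\|_1\ge d^{3/2}B/3,\qquad F(x_t)\ge-{\rm poly}.$$

Appendix B builds the valleys. Appendices C and D prove the two propositions, and Appendix E rescales them.

## 4 Related Works

**Adam under rotations.** XML and Maes et al. (2024) found experimentally that random rotations slow Adam down. Later work studies how the basis affects its implicit bias and generalization (DePavia et al., 2025; Kim et al., 2026). Xie et al. (2025) extend $\Phi$-smoothness bounds to general structured preconditioners. Bernstein et al. (2018) and Li and Lin (2024) compare $\ell_1$ guarantees with those of SGD when gradients are dense. Random rotations are used to create such density in one-bit compression (Vargaftik et al., 2021).

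**Comparison with earlier lower bounds.** The closest results are those of Jiang et al. (2024) and Tao et al. (2026a,b). They prove lower bounds for AdaGrad, SignSGD and Muon, and show that SGD can need a dimension factor more steps than these methods. Their hard losses are built in the optimizer's own coordinates. We know of no earlier lower bound that separates Adam in a hidden random basis from gradient descent in this setting. Our gap of $d^2$ from unrotated Adam is the square of the known gap for gradient descent.

**Borrowed ideas.** Fitting a function through the iterates with prescribed gradients is standard (Drori and Shamir, 2020; Chewi et al., 2023; Jiang et al., 2024). Tao et al. (2026b) use a rotating gradient against sign momentum in a known basis. Our trap also rotates the gradient, in order to close an orbit. Learning a reused random matrix from responses follows the spirit of Hardt and Woodruff (2013), although our adversary is a single smooth function with no memory. Randomly shifted grids are a classical tool (Arora, 1998).

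## 5 Conclusion

With $B$ blocks, adaptivity gains a factor $B$ over AdaSGD in the right basis and loses the same factor in a random one. This gives a worst-case counterpart of the order that XML observed, and shows that their noiseless bound remains tight after a random rotation. Our construction needs $T\ge{\rm poly}(d)$ with a large exponent, so it does not identify the mechanism at work in GPT-2, where $T\ll d$. We leave open the smallest horizon at which the gap appears, general learning-rate schedules, and $\beta_2$ tending to $1$ with $T$.

## References

- Arora (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *JACM*.
- Bernstein, Wang, Azizzadenesheli, Anandkumar (2018). signSGD: Compressed optimisation for non-convex problems. *ICML*.
- Chewi, Bubeck, Salim (2023). On the complexity of finding stationary points of smooth functions in one dimension. *ALT*.
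- DePavia, Charisopoulos, Willett (2025). How do simple rotations affect the implicit bias of Adam? arXiv:2510.23804.
- Drori, Shamir (2020). The complexity of finding stationary points with stochastic gradient descent. *ICML*.
- Hardt, Woodruff (2013). How robust are linear sketches to adaptive inputs? *STOC*.
- Jiang, Maladkar, Mokhtari (2024). Convergence analysis of adaptive gradient methods under refined smoothness and noise assumptions. arXiv:2406.04592.
- Kim, Song, Yun (2026). From geometry to generalization: Why row normalization can beat Adam and Muon. arXiv:2610.11309.
- Kingma, Ba (2015). Adam: A method for stochastic optimization. *ICLR*.
- Li, Lin (2024). On the $O(\sqrt d/T^{1/4})$ convergence rate of RMSProp and its momentum extension measured by $\ell_1$ norm.
- Maes et al. (2024). Understanding Adam requires better rotation dependent assumptions. arXiv:2410.19964.
- Tao, Yu, Zhang (2026a). When and why SignSGD outperforms SGD. arXiv:2605.06615.
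- Tao, Yu, Zou, Zhang (2026b). When and why Muon wins. arXiv:2611.41906.
- Vargaftik et al. (2021). DRIVE: One-bit distributed mean estimation. *NeurIPS*.
- Wang, Wiens (2020). AdaSGD: Bridging the gap between SGD and Adam.
- Xie, Mohamadi, Li (2024). Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. arXiv:2410.08198.
- Xie, Wang, Wu, Li (2025). A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584.

## A Basic Properties and the Upper Bounds

For a bounded sequence of vectors $(g_s)_{s\le t}$, put
$$m[g]_t=\sum_{j\ge0}(1-\beta_1)\beta_1^jg_{t-j},\qquad s[g]_t=\Big(\sum_{j\ge0}(1-\beta_2)\beta_2^j\|g_{t-j}\|^2\Big)^{1/2},\qquad Z[g]_t=\frac{m[g]_t}{s[g]_t}.$$
Take for $g$ the gradients of one block, extended by zero for $s\le0$. That block's component of the update is $z_t=m[g]_t/s_t$, where $s[g]_t\le s_t\le s[g]_t+\nu$. Let $\vartheta=\sqrt{\beta_2}$.

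**Lemma A.1.** For any bounded sequence $g$ and any $z_t$ of this form:

(a) $\|z_t\|\le\kappa$, where $\kappa$ depends only on $\beta_1,\beta_2$.

(b) $\big\|\,\|g_t\|z_t-g_t\big\|\le C\sum_{j\ge0}\vartheta^j\|g_{t-j}-g_{t-j-1}\|+\kappa\nu$.

(c) Suppose $g,g'$ are bounded by $M$, $\|g'_s\|\ge\mu_0>0$ for all $s$, and $\|g_s-g'_s\|\le\delta$ for $t-j<s\le t$. Then $\|z_t-Z[g']_t\|\le C(\delta+\nu+M\vartheta^j)/\mu_0$.

*Proof.* Part (a) is Cauchy–Schwarz, using $\beta_1^2<\beta_2$. It is immediate if both parameters are zero.

For (b), let $D_j=\|g_{t-j}-g_{t-j-1}\|$. The triangle inequality gives $\|m[g]_t-g_t\|\le\sum_j\beta_1^{j+1}D_j$. Minkowski's inequality gives $\big|s[g]_t-\|g_t\|\big|\le\sum_j\vartheta^{j+1}D_j$. Now use
$$\|g_t\|z_t-g_t=(\|g_t\|-s_t)z_t+m[g]_t-g_t.$$

For (c), both the numerators and the denominators differ by at most $\delta+\nu+2M\vartheta^j$. Also $s[g']_t\ge\mu_0$ and
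$$z_t-Z[g']_t=\frac{m[g]_t-m[g']_t+(s[g']_t-s_t)z_t}{s[g']_t}.\qquad∎$$

**Proof of Theorems 3.1(i) and 3.3(i).** Let $\|g\|_*=\sum_b\|P_bg\|$, the dual of the norm $\max_b\|P_bx\|$. Since $-\Lambda\preceq\nabla^2L\preceq\Lambda$, the gradient is $H'$-Lipschitz between these norms. Here $H'=H$ if $R=I$, and $H'=BH$ for any $R$. In particular, $\|g_1\|_*\le\sqrt{2H'\Delta}$.

Summing Lemma A.1(b) over the blocks gives
$$\langle g_t,z_t\rangle\ge\|g_t\|_*-C\big(H'\bar\eta+\vartheta^{t-1}\|g_1\|_*+B\nu\big).$$
The descent lemma then yields
$$\frac1T\sum_{t=1}^T\|g_t\|_*\le\frac\Delta{\bar\eta T}+C\Big(H'\bar\eta+\frac{\sqrt{H'\Delta}}T+B\nu\Big).$$
For $\bar\eta=\sqrt{\Delta/(H'T)}$ this is at most $C\sqrt{H'\Delta/T}$. Finally, $\|g\|\le\|g\|_*$ and $\|g\|_1\le\sqrt d\|g\|_*$ always hold, and $\|g\|_1\le\sqrt k\|g\|_*$ holds when $R=I$. ∎

**Lemma A.2 (Truncation).** There is an absolute $c_0>0$ with the following property. Let $F$ be smooth with $F(0)=0$ and $\|\nabla F\|\le c_0\sqrt{H\Delta/d}$. Suppose each Hessian equals $a\hat e\hat e^\top+E$, with $|a|\le c_0H$, $\|\hat e-e_1\|\le80/\sqrt d$ and $\|E\|\le c_0H/d$. Then some $L\in\mathcal F(H,\Delta)$ equals $F$ on $\{F>-\Delta/2\}$.

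*Proof.* Let $L=\theta\circ F$, where $\theta$ is smooth, $\theta(s)=s$ for $s\ge-\Delta/2$, $\theta$ is constant below $-\Delta$, $0\le\theta'\le1$, and $|\theta''|\le4/\Delta$. Then $L\ge-\Delta$. Its Hessian $M$ has the same form, with $\|E\|\le5c_0H/d$.

We have $M^2\preceq2(|a|\hat e\hat e^\top+\|E\|I)^2$. The square root is operator monotone, so
$$|M|\preceq\sqrt2\,(|a|\hat e\hat e^\top+\|E\|I)\preceq O(c_0H)\,(e_1e_1^\top+I/d).$$
The right side has trace at most $H$ for small $c_0$. ∎

Let $0=\tau_0<\dots<\tau_T$ have gaps between $c\lambda$ and $C\lambda$. A *staircase* for these points is a smooth $\psi$ that equals $\tau_t$ within a quarter of the smallest gap of each $\tau_t$, with $|\psi'|\le C$ and $|\psi''|\le C/\lambda$. One is obtained by joining the levels with rescaled copies of a fixed smooth step.

**Proof of Theorem 3.1(ii).** Let $u$ be the unit vector along $e_1+k^{-1/2}\sum_{i\le k}e_i$. Then $\langle u,e_1\rangle\ge1/2$ and $\|u\|_1\ge\sqrt k/2$. Let $\gamma=c\sqrt{H\Delta/T}$ with $c$ small. Under the constant gradient $-\gamma u$, the iterates are $\tau_tu$, with gaps comparable to $\bar\eta$ because $\nu\le\gamma$.

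If $\bar\eta\le\sqrt{\Delta/(HT)}$, take $F=-\gamma\langle u,x\rangle$. Then $F(x_t)\ge-\kappa\gamma\bar\eta T>-\Delta/2$.

Otherwise take $F=\gamma\psi(\langle e_1,x\rangle/\langle e_1,u\rangle)-\gamma\langle u,x\rangle$. At each $\tau_tu$ it has value $0$ and gradient $-\gamma u$. Its Hessian is $ae_1e_1^\top$ with $|a|\le C\gamma/\bar\eta\le c_0H$. Lemma A.2 finishes both cases. ∎

From now on $B\ge3$. For the analysis, number the hidden blocks so that $w_b=\|P_be_2\|$ is nonincreasing, and put
$$u_j=\frac{P_je_2}{w_j}\ \ (j=1,2),\qquad \bar u=\sum_b\frac{P_be_1}{\|P_be_1\|},\qquad\omega=\sum_{b\ge3}\|P_be_1\|.$$

**Lemma A.3.** With probability at least $0.98$, a Haar rotation is *typical*, meaning that:

- (T1) $w_1-w_2$, $w_2-w_3$ and all $\|P_be_1\|$ are at least $d^{-4}$, and $w_1^2+w_2^2\le3/4$.
- (T2) $1/d\le|\langle u_j,e_1\rangle|\le20/\sqrt d$ for $j=1,2$.
- (T3) $\omega\ge c_1\sqrt B$ for an absolute constant $c_1>0$.
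- (T4) $\|x\|_1\ge0.35\sqrt d\,\|x\|$ on the span of $u_1,u_2$.

*Proof.* The block norms of a fixed unit vector are distributed as $X_b/\|X\|$, where the $X_b$ are independent $\chi_k$ variables. Their densities are at most $1$. So with probability $1-o(1)$, all $X_b$ and all their pairwise distances exceed $d^{-3}$. By Chebyshev's inequality, $\|X\|^2=(1+o(1))d$ and $\max_bX_b^2\le k+d^{2/3}$ with probability $1-o(1)$. Since $k\le d/3$, any two blocks then carry at most $3/4$ of the squared norm. This proves (T1).

Since $\mathbb EX_b^4\le3k^2$, we have $\sum_b\|P_be_1\|^4=O(1/B)$ with probability $0.995-o(1)$. Apply $\sum a_b^2\le(\sum a_b)^{2/3}(\sum a_b^4)^{1/3}$ to $a_b=\|P_be_1\|$ for $b\ge3$. The left side is at least $1/4$, which gives (T3).

Left multiplication by an orthogonal map fixing $e_2$ preserves the law of $R$ and the values $w_b$. Thus, given the $w_b$, the projections of $u_1,u_2$ to $e_2^\perp$ have a rotation-invariant joint law. By (T1), this projection shrinks vectors in their span by a factor of at most $2$.

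Chebyshev's inequality and the density of a coordinate on the sphere now give (T2) with probability $0.995-o(1)$. On a uniformly random plane, $\|x\|_1/(\sqrt d\|x\|)$ tends to $\sqrt{2/\pi}>0.7$ uniformly, in probability. This follows from the law of large numbers on a finite net, and gives (T4). ∎

## B Reading the Hidden Basis

### B.1 Conventions

In this appendix $\bar\eta\le1$. Each step takes *time* $\bar\eta$, and rates are per unit time. A path is *admissible* for $F$ if each of its steps $x\to x-\bar\eta z$ satisfies, for $g=\nabla F(x)$ and all $b$,
$$\|P_bz\|\le\kappa,\qquad\big\|\,\|P_bg\|P_bz-P_bg\big\|\le C\sqrt B.\tag{2}$$
Admissibility involves only the gradients at the points of the path. By Lemma A.1, the algorithm is admissible after its first $d$ steps, provided $\|\nabla^2F\|\le1$, $\|g_1\|\le{\rm poly}$ and $\nu\le1$.

An admissible path has speed at most $\kappa\sqrt B\le d$, and $\langle g,z\rangle\ge\|g\|-CB^{3/2}$. Put $G_0=dB/4$. If $\|\nabla^2F\|\le1$ and $\|g\|\ge G_0$, then
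$$\langle g,z\rangle\ge\tfrac34\|g\|,\qquad F\text{ decreases at rate at least }\tfrac12\|g\|.\tag{3}$$

Let $\varphi$ be the uniform density on $\mathbb B(0,1/2)$, convolved with a smooth even density supported in the same ball. Then $\int\|\nabla\varphi\|\le2d$. Write $f^r$ for the convolution of $f$ with $\varphi$ rescaled to radius $r$. The gradient $\nabla f^r(x)$ is an average of $\nabla f$ over $\mathbb B(x,r)$. If $f$ is $K$-Lipschitz, then $|f^r-f|\le Kr$ and $\|\nabla^2f^r\|\le2dK/r$.

Fix a unit vector $n$ and write $x=hn+y$ with $y\perp n$. We call $h$ the height. The norm $\|y\|_\infty$ refers to a fixed orthonormal basis of $n^\perp$.

### B.2 Capturing the path

Fix $G\ge G_0$ and $W\ge d^{16}G$, and set
$$S=d^2,\qquad K=d^6,\qquad r=d^8G,\qquad\mu=W/d^2.$$
Thus $S\mu=W\ge d^2Kr$. Let $\mathcal O$ be a translate of the lattice $W\mathbb Z^{d-1}$ in $n^\perp$. Give each $o\in\mathcal O$ a slant $\sigma_o$. Either all slants are zero, or $\sigma_o={\rm sign}(o)$ coordinate-wise. In both cases, the points $o+s\sigma_o$ are $W$-separated in $\ell_\infty$ for each $s\ge0$. Define
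$$\varrho_o=\|y-o-\max(-h,0)\sigma_o\|_\infty,\qquad\varrho=\min\{W/2,\min_o\varrho_o\},\qquad\ell=SW+Kh,$$
$$Y=\max\{S\varrho,\min\{SW,\ell\}\},\qquad F=G\,(h+Y^r-SW).\tag{4}$$
The function $Y$ is $K$-Lipschitz, so $\|\nabla^2F\|\le1/2$. We have $F=Gh$ for $h\ge r$. For $h\ge0$, $F$ does not depend on $\mathcal O$.

**Lemma B.1.** Let an admissible path visit a point with $-d\le h\le0$ and $\|y-o\|_\infty\le W/2-4\mu$. From then on,
$$h\le0,\qquad\varrho_o\le W/2,\qquad\langle\nabla F,n-\sigma_o\rangle\ge G.$$
After time $2SW$, we also have $S\varrho_o\le7Kr$.

*Proof.* *Phase 1* lasts while $\ell>S(W/2-2\mu)$. As long as $\varrho_o\le W/2-3\mu$, we have $Y=\min\{SW,\ell\}$ on the smoothing ball. Hence $\nabla F=G'n$ with $G'\ge G$, and $h$ decreases at rate at least $1/2$ by (3).

The phase therefore ends within time $2W/d^4+1$. The displacement is at most $3W/d^3$, so the condition on $\varrho_o$ persists to the end.

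*Phase 2.* Consider the convex function $Y_o=\max\{S\|y-o+h\sigma_o\|_\infty,\ell\}$. At the start of this phase, $Y_o\le S(W/2-2\mu)$. Let $\Omega=\{Y_o\le S(W/2-\mu)\}$. Within distance $r$ of $\Omega$ we have $h<0$ and $\varrho_o<W/2$, so $Y=Y_o$ there.

Suppose $x\in\Omega$ and $M=Y_o(x)\ge4Kr$. Move by $-(M/K)(n-\sigma_o)$, and then horizontally to the line $y=o-h\sigma_o$. This reaches a zero of $Y_o$ within distance $2\sqrt dM/S$, and lowers $Y_o^r$ by at least $M/2$. By convexity,
$$\|\nabla Y_o^r(x)\|\ge S/(4\sqrt d)=d^{3/2}/4.$$
Apply (3) to $G(h+Y_o^r)$. Since $h$ changes at rate at most $d$, the function $Y_o^r$ decreases at rate at least $1$.

If instead $Y_o(x)<4Kr$, then $Y_o^r\le6Kr$ at the next point. So $Y_o^r$ never exceeds the larger of its initial value and $6Kr$, and the path stays in $\Omega$. After time $SW$ we have $Y_o^r\le6Kr$, and hence $Y_o\le7Kr$, forever. Finally, $Y_o$ is nondecreasing in the direction $n-\sigma_o$, which gives the gradient bound. ∎

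### B.3 Releasing the path at a known point

Define the half-ball $\mathcal H(p,g,D)=\{x\in\mathbb B(p,D):\langle g,x-p\rangle\le0\}$. Take zero slants, $D\ge d^{16}G$ and $W=8D$. For each $o$, choose an *exit gradient* $g_o$ with
$$\langle g_o,n\rangle=G,\qquad\|g_o\|\le3G.\tag{5}$$
On the cell $\|y-o\|_\infty\le W/2$, put
$$q(y)=G^{-1}\langle g_o,y-o\rangle\min\{1,2-4\varrho/W\}.$$
This function is $S$-Lipschitz on $n^\perp$, and $|q|\le S\varrho/3$. With $h'=h+4dSW$, replace $S\varrho$ in (4) by
$$\Psi=\min\{S\varrho,\ \max\{q,\ 2h'-S\varrho\}\}.$$
Then $q\le\Psi\le S\varrho$. Moreover, $\Psi=S\varrho$ when $h'\ge S\varrho$, and $\Psi=q$ when $h'+q\le0$. The new $Y$ is $K$-Lipschitz, is nondecreasing in $h$, and equals $\Psi$ for $h\le-W$. In particular, $\langle\nabla F,n\rangle\ge G$ everywhere.

Let $x_o$ be the point with $y=o$ and $h'=-3r$. We call $\mathcal H(x_o,g_o,D)$ the *port* of $o$. The ports are disjoint. Within distance $r$ of a port,
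$$h'+q=G^{-1}\langle g_o,x-x_o\rangle-3r\le0.$$
Hence $F$ has constant gradient $g_o$ on the port.

**Lemma B.2.** For the modified $F$, an admissible path that starts as in Lemma B.1 enters the port of $o$ before any other. It does so within distance $d^{16}G$ of $x_o$. Until then it stays over the cell of $o$, with $-5dSW\le h\le0$.

*Proof.* During the first $2SW$ units of time, $h'\ge dSW$, so the modification does not affect the gradients. Afterwards $S\varrho\le7Kr$, so it has no effect while $h'\ge8Kr$. No port is visited in this period.

By (3), $F$ decreases at rate at least $G/2$. The path therefore reaches a first point with $h'<8Kr$. This point is within $10Kr$ of $x_o$ and has $h'+Y^r\le16Kr$.

Within further time $40Kr+1$ we get $h'+Y^r\le-4Kr$, and hence $h'+q\le-3Kr$. Throughout that time the path is within $50dKr\le d^{16}G$ of $x_o$. So it has entered the port. ∎

The entry error $d^{16}G$ does not depend on $D$. This will allow us to choose all parameters without circularity.

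### B.4 Probes

In this subsection only, put $w_b=\|P_bn\|$ in nonincreasing order, and $u_b=P_bn/w_b$ (zero if $w_b=0$). There are three modes.

| Mode | Hypothesis | Target |
|---|---|---|
| plain | none | none |
| flat | all $w_b\ge d^{-4}$ | $B^{-1/2}\sum_bu_b$ |
| cone | $w_1-w_2\ge d^{-4}/2$ | $u_1$ |

**Lemma B.3.** Let $G_{\rm in},G\ge G_0$, and let $G_{\rm in},G,U_{\rm in},W,1/\delta$ be at most poly. For each mode there are the following objects, none depending on $R$:

- a depth $h_0\le{\rm poly}$;
- a smooth poly-Lipschitz $F$ with $\|\nabla^2F\|\le1/2$, equal to $G_{\rm in}h$ for $h\ge-U_{\rm in}$ and to $Gh+{\rm const}$ for $h\le-h_0+W$;
- a unit vector $\hat u(p)$, called the label, for each $p$ with height $-h_0$.

Under the hypothesis of the mode, every admissible path from $\mathbb B(0,U_{\rm in})$ reaches a first point $x_*$ with $h\le-h_0$. Until then it stays within distance poly of $0$, does not rise above its initial height, and has $\|\nabla F\|\ge\min\{G_{\rm in},G\}$.

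In plain mode, all gradients are positive multiples of $n$. In the other modes, $\hat u(p)$ is within $\delta$ of the target whenever $\|p-x_*\|\le dW$.

*Proof.* A slope $G'$ can be changed monotonically to $G''$ by a function of $h$ alone, with second derivative at most $1/2$, in a slab of thickness $4|G'-G''|$. By (3), a path descends through such a slab at rate at least $1/2$. This proves the plain case.

For the other modes, let $\xi$ be a small inverse power of $d$, and put
$$G_p=d/\xi^2,\qquad r_p=8dG_p/\xi,\qquad\rho=\xi^{-3}(r_p+dW+U_{\rm in}).$$
We require $G_p\ge2\max\{G_{\rm in},G\}$. Change the slope to $G_p$, insert the probe described below, and then change the slope to $G$.

Call a quantity *negligible* if it is at most $d^{O(1)}\xi\rho$, with an exponent independent of $\xi$. Write $\approx$ for equality up to a negligible error. The slabs outside the probe have negligible thickness, so they cause negligible displacement.

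*Flat mode.* The probe is the function $G_ph$ over a depth $\rho$. By (2), $P_bz=u_b+O(\xi)$ there. Hence $-x_*\approx s\sum_bu_b$ for some $s>0$, and $\|x_*\|\ge\rho$. Take $\hat u(p)=-p/\|p\|$.

*Cone mode.* Translate along $n$ so that the path arrives at $x\approx\rho n$. Put $\rho'=\rho/d^6$ and
$$f=h+\max\Big\{{\rm clamp}\big(4\rho+\tfrac{h-\rho}\xi;0,4\rho\big),\ \min\big\{\|x\|-h,\ {\rm clamp}\big(\tfrac{h-\rho'}\xi;0,4\rho\big)\big\}\Big\}.$$
The probe is $F=G_pf^{r_p}$. Since $f$ is $(2/\xi)$-Lipschitz, $\|\nabla^2F\|\le1/2$. Also $f=h+4\rho$ for $h\ge\rho$, and $f=h$ for $h\le\rho'$.

Almost everywhere, $\nabla f$ is $n$, $(1+1/\xi)n$ or $x/\|x\|$. So for $h\ge\rho'/2$,
$$\nabla F/G_p=\theta\,x/\|x\|+\lambda n+O(\xi^2),\qquad\theta,\lambda\ge0,\quad\theta+\lambda\ge1.\tag{6}$$
In particular, $\|\nabla F\|\ge G_p/2$. The error in (2) is at most $\xi^2G_p$.

*Entering the cone.* Within distance $\rho/d^2$ of $\rho n$, the direction of the gradient is within $O(d^{-2})$ of $n$. By (3), $h$ decreases there at rate at least $1/2$. So the first point with $h\le\rho-6\xi\rho$ satisfies $x\approx\rho n$.

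At that point, $f^{r_p}\le\|x\|+r_p\le\rho-5\xi\rho$. Since $f^{r_p}\ge h$ everywhere and $F$ decreases, we have $h\le\rho-5\xi\rho$ from then on.

*Inside the cone.* Let $s$ be the time since entry. While $h\ge\rho'+5\xi\rho$ and $\|x\|\le2\rho$, (6) holds with $\theta=1$ and $\lambda=0$. If $\|P_bx\|\ge\xi\rho$, then (2) gives $P_bz=P_bx/\|P_bx\|+O(\xi)$.

So, up to an error $O(\xi\bar\eta)$ per step, $P_bx$ follows the nonexpansive map $v\mapsto(1-\bar\eta/\|v\|)_+v$. Once $\|P_bx\|<\xi\rho$, it stays below $2\xi\rho$. For $s\le\rho$ this gives
$$P_bx\approx(\rho w_b-s)_+u_b,\qquad h\approx\sum_bw_b(\rho w_b-s)_+.$$
In particular, $\|x\|\le2\rho$ persists, and $h$ falls below $\rho'+5\xi\rho$ before time $\rho$.

For $s\le\rho w_2$, the last sum is at least $w_1(w_1-w_2)\rho\ge\rho d^{-9/2}/2$, which is much larger than $\rho'$. Thus the exit time exceeds $\rho w_2$, and the exit point satisfies $x\approx(\rho'/w_1)u_1$.

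*Leaving the cone.* Suppose the path is within $\rho'/d$ of $(\rho'/w_1)u_1$. Then (2) and (6) give $\langle u_1,z\rangle\ge1/2$.

Now let $b\ge2$ and $w_b\ge\xi$. Whenever $\langle u_b,x\rangle\ge\xi\rho$, (6) gives $\langle u_b,\nabla F\rangle\ge\xi G_p/3$, and hence $\langle u_b,z\rangle>0$. So the positive part of $\langle u_b,x\rangle$ remains negligible. Blocks with $w_b<\xi$ contribute negligibly to $h=\sum_bw_b\langle u_b,x\rangle$.

After further time $s'$, therefore, $h\le\rho'-w_1s'/2$ up to a negligible error. The path gets below height $\rho'-\xi\rho$ in negligible time, and so it does not leave the assumed neighborhood.

We conclude that $x_*\approx(\rho'/w_1)u_1$. Take $\hat u(p)=p/\|p\|$ in the translated coordinates. In both modes the label has error $d^{O(1)}\xi$, which is at most $\delta$ for small enough $\xi$. ∎

### B.5 Stages

A *stage* is the function of Lemma B.3, continued from height $-h_0$ by the function of Lemma B.2. The lattice $\mathcal O$ has a uniformly random shift. The label of $o$ is $\hat u(o-h_0n)$, and the exit gradient $g_o$ may depend on this label.

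The point $x_*$ does not depend on the shift. So the hypothesis of Lemma B.1 fails with probability at most $(d-1)\,8\mu/W\le8/d$.

Write the stage as $G_{\rm in}h+V$, and multiply $V$ by a smooth cutoff between radii $D'$ and $2D'$. Since $V$ is poly-Lipschitz and $V(0)=0$, the new Hessian terms are at most ${\rm poly}/D'$. Choose a polynomial $D'$ so that these terms are at most $1/2$, and so that all paths and ports considered above lie within radius $D'$. Discard the ports not contained in that ball.

The result has $\|\nabla^2V\|\le1$, and $V$ is supported in $\mathcal H(0,n,2D')$. It can therefore be added inside any port with gradient $G_{\rm in}n$, radius at least $2D'$ and entry error at most $U_{\rm in}$. The Hessian bound $1$ is preserved, because the earlier function is affine on the port.

With probability at least $1-8/d$, the algorithm then stays in that port until it reaches a port of the new stage. It arrives within $d^{16}G$ of the center. In flat and cone mode, the label of that port is within $\delta$ of the target.

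## C Proof of Proposition 3.5

Use Lemma B.3 in cone mode with
$$n=e_2,\qquad G_{\rm in}=G=d^{3/2}B,\qquad U_{\rm in}=d^2,\qquad W=d^{16}G,\qquad\delta=1/d.$$
Continue from height $-h_0$ with the function (4). Use the standard basis of $e_2^\perp$, a random shift, and slants $\sigma_o={\rm sign}(o)$. There are no ports and no cutoff.

The first $d$ steps stay in $\mathbb B(0,d^2)$, where the gradient is $Ge_2$. After them the path is admissible. With probability at least $1-8/d$, it is captured by some $o$ whose label $\hat u$ is within $1/d$ of $u_1$.

Before the capture, $\|\nabla F\|_1\ge\|\nabla F\|\ge G$. After it, $\|\nabla F\|_1\ge\langle\nabla F,n-\sigma_o\rangle\ge G$, because $\|n-\sigma_o\|_\infty=1$.

The component of $\hat u$ in $e_2^\perp$ is a positive multiple of $o$. So $\langle\sigma_o,\hat u\rangle\ge\|\hat u\|_1-1$, and (T4) gives
$$\langle\sigma_o-n,u_1\rangle\ge\sqrt d/4.$$
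At depth $s$ below height $-h_0$, the path is within distance poly of $s(\sigma_o-n)$. On the other hand, $|\langle u_1,x_t\rangle|\le\kappa t$, since $u_1$ lies in a single hidden block. Hence $s\le4\kappa t/\sqrt d+{\rm poly}$, and
$$F(x_t)\ge-Gs-{\rm poly}\ge-CdBt-{\rm poly}.\qquad∎$$

## D Proof of Proposition 3.6

Here $\bar\eta=1$. Put
$$U=2d^{17}B,\qquad N=dU,\qquad\alpha=N^{-5},\qquad\delta=N^{-9},$$
and assume $\nu\le\delta$. A quantity is *tiny* if it is at most ${\rm poly}\cdot\vartheta^d$.

The trap is built from estimates $\hat u_1,\hat u_2,\hat\omega$ of $u_1,u_2,\omega$, where the $\hat u_j$ are unit vectors. Define
$$\hat e=e_1-\sum_{j=1}^2\langle e_1,\hat u_j\rangle\hat u_j,\qquad g_*=-dB\,(\hat u_1+\hat u_2+\alpha\hat e/\hat\omega),$$
$$a(x)=\big(\langle\hat u_1,x\rangle,\ \langle\hat u_2,x\rangle,\ \langle\hat e,x\rangle/\hat\omega\big).$$
We build a trap only when
$$|\langle\hat u_1,\hat u_2\rangle|\le\tfrac1{10},\quad|\langle\hat u_j,e_1\rangle|\le\tfrac{40}{\sqrt d},\quad\hat\omega\ge\tfrac{c_1}2\sqrt B,\quad\|g_*\|_1\ge\tfrac{\sqrt d}3\|g_*\|.\tag{7}$$
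For typical $R$, estimates with error at most $\delta$ satisfy (7). Under (7), $dB\le\|g_*\|\le2dB$.

### D.1 A reference orbit

Define a sequence $A_t\in\mathbb R^3$, $t\in\mathbb Z$, as follows.

- For $t<-100N$, let $A_t=(-1,-1,-1)$.
- For $-100N\le t<0$, let $A_t=(-1,-1,1)$.
- For $0\le t<12N$, let
$$A_t=\Big({\rm clamp}\big(\tfrac{2t+1-12N}N;-1,1\big),\ {\rm clamp}\big(\tfrac{2t+1-14N}N;-1,1\big),\ 1\Big).$$
- For $t\ge0$, let $A_{t+12N}=-A_t$.

All entries have magnitude at least $1/N$, and $\max\{|A_{t,1}|,|A_{t,2}|\}=1$.

Let $p_{t+1}=p_t-Z[A]_t$, where $Z$ acts on each coordinate separately. By Lemma A.1(c), $\|Z[A]_{t+12N}+Z[A]_t\|\le CN\vartheta^t$ for $t\ge0$. So $p_{t+12N}+p_t$ converges. Translate the path so that the limit is $0$. Then, uniformly in $j\ge0$,
$$p_{t+12jN}=(-1)^jp_t+\text{tiny}\qquad(t\ge N).\tag{8}$$

In the first two coordinates, Lemma A.1(b) gives $|Z[A]_{t,i}-{\rm sign}A_{t,i}|\le C/(N|A_{t,i}|)$. In the third, $Z[A]$ is an exponential average of signs, so its magnitude is at most $1$. Summing, and using (8) to fix the translation, we obtain
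$$p_t=\big(\min\{t,12N-t\},\ \min\{t,14N-t\}-N,\ 6N-t\big)+O(\log N)\tag{9}$$
for $-100N\le t\le12N$. The next half-period is the negative of the one on $[0,12N]$, with the same error. Thus in the $(a_1,a_3)$-plane the path joins a diamond at its top corner and then circles it.

The algorithm arrives with an unknown offset, so we provide many copies of this path. For each integer $|i|\le N$, put $J_i=1000N(i+N+1)$. Let $p^{(i)}_t=p_t+o_i$ be the translate with
$$p^{(i)}_{-100N}=(J_i,J_i,J_i+i).$$
Its earlier points are exactly $(j,j,j+i)$ for integers $j<J_i$. We call them *lane $i$*.

By (9), the cube $o_i+[-20N,20N]^3$ has $a_3-a_1\le-160N$, so it is far from all lanes. This cube, and the points $p^{(i)}_t$ with $t\ge-100N$, have $a_1\in[J_i,J_i+121N]$. So these parts are far apart for different $i$.

Call $p^{(i)}_t$ *positive* or *negative* according to the sign of $A_{t,3}$.

**Lemma D.1.** A positive point and a negative point differ by at least $0.999$ in $a_1$ or in $a_3$.

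*Proof.* First let the negative point lie on lane $i'$. Only positive points $p^{(i)}_t$ with $t<0$ can be near it. Such a point has integer $a_1\ge J_i$. It also has $a_3-a_1\le i$, since $a_1$ grows by $1$ per step and $a_3$ by at most $1$. If the two values of $a_1$ agree, then $i'>i$, so the values of $a_3$ differ by at least $1$.

Otherwise, nearby points belong to the same copy and have $t\ge-100N$. By (8) and (9), they lie near the same corner, top or bottom, of the diamond. Their times are $12jN+s$ and $12j'N+s'$, with $j\equiv j'\pmod 2$ and $|s|,|s'|\le N$.

At such times,
$$p_{12jN+s,1}=(-1)^j(p_{0,1}+s)+\text{tiny}.$$
This settles the case $s\ne s'$. If $s=s'$, the signs can differ only when $s<0$ and exactly one of $j,j'$ is zero, say $j=0$. Up to tiny errors,
$$p_{s,3}=p_{N,3}+N-s,\qquad p_{12j'N+s,3}=p_{12j'N,3}+s\le p_{N,3}+N+s.$$
The inequality uses (8) and the speed bound $1$. The two values differ by at least $2-\text{tiny}$. ∎

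### D.2 A function realizing the orbit

Attach to each point $p^{(i)}_t$ the box
$$p_t^{(i)}+[-0.494,0.494]\times[-N,N]\times[-0.494,0.494].$$
We construct $f:\mathbb R^3\to\mathbb R$ whose gradient on this box is $(A_{t,1},A_{t,2},\alpha A_{t,3})$.

For $N\le t\le11N$, consecutive values $p_{t,3}$ are $1$ apart, up to a tiny error. For $j=1,2$, choose a smooth $\psi_j$ that equals $A_{t,j}$ within $0.497$ of each such value. By (9), we can take $\psi_j=-1$ on $[2N,\infty)$ and $\psi_j=1$ on $(-\infty,-2N]$. Adjacent levels differ by at most $2/N$, so we can also arrange $|\psi_j'|,|\psi_j''|\le C/N$.

Let $\chi$ be a smooth step with $\chi=1$ on $[1,\infty)$ and $\chi(-s)=1-\chi(s)$. Define the even function
$$f_1(a)=\chi(a_1/N)\sum_{j=1}^2\psi_j(a_3)a_j-\chi(-a_1/N)\sum_{j=1}^2\psi_j(-a_3)a_j.$$
On the box around $p_t$, its gradient is $(A_{t,1},A_{t,2},0)$ for every $t\ge-100N$:

- For $t\le3N$, we have $a_3>2N$ and $f_1=-a_1-a_2$.
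- For $3N\le t\le9N$, we have $a_1\ge2N$, and the $\psi_j$ are locally constant with the required values.
- For $9N\le t\le15N$, we have $a_3<-2N$ and $f_1=a_1+a_2$.
- Later times follow from evenness and (8).

Let $\Gamma(a)=\chi_2(a/N)\,(f_1(a)+a_1+a_2)$, where $\chi_2$ is a smooth cutoff equal to $1$ on $[-10,10]^3$ and supported in $[-20,20]^3$.

By Lemma D.1, positive and negative boxes are at least $0.01$ apart. Choose a smooth $\theta$ that equals $1$ near the positive boxes and vanishes beyond distance $0.005$ from them, with first and second derivatives $O(1)$. The function
$$f(a)=-a_1-a_2-\alpha a_3+\sum_i\Gamma(a-o_i)+2\alpha a_3\theta(a)$$
has the required gradients on all boxes. Its nonlinear part is supported where $a_1,a_2\ge900N$ and $\|a\|\le CN^2$. Direct differentiation gives $|\partial_{33}f|\le C$, and all other second derivatives are at most $C/N$ in magnitude.

Choose $(\zeta_1,\zeta_3)$ uniformly in $[0,1]^2$. Up to an additive constant, write
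$$dB\,f\big(a(x)-(\zeta_1,0,\zeta_3)\big)=\langle g_*,x\rangle+V(x).$$
By (7) and $N\ge d^3$, the Hessian has the form (1). The function $V$ is supported in $\{\langle g_*,x\rangle<0\}$. Both $V$ and $\nabla V$ are polynomially bounded. A cutoff at a large polynomial radius therefore preserves (1), and confines $V$ to a half-ball $\mathcal H(0,g_*,{\rm poly})$. This is the trap.

### D.3 The algorithm follows the orbit

**Lemma D.2.** Let $R$ be typical and let the estimates have error at most $\delta$. Suppose the algorithm comes from a sequence of stages and enters the trap's half-ball within distance $U$ of its center. With probability at least $0.96$ over $(\zeta_1,\zeta_3)$, it stays in the half-ball forever, with $\|\nabla F\|_1\ge d^{3/2}B/3$.

*Proof.* For the first $d$ steps the gradient is $g_*$, and $\|a\|\le N/10$. The resulting position does not depend on the shift. With probability $0.98^2>0.96$, its shifted coordinates $(a_1,a_3)$ are each within $0.49$ of those of a point $(j,j+i)\in\mathbb Z^2$. Then $|i|\le N$ and $|a_2-j|\le N/2$. We match the current step with the point $(j,j,j+i)$ of lane $i$.

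From this step on, feed the algorithm the prescribed gradients
$$dB\,(A_{t,1}\hat u_1+A_{t,2}\hat u_2+\alpha A_{t,3}\hat e/\hat\omega).\tag{10}$$
We show that it remains in the boxes of $p^{(i)}$. By induction, (10) is then the true gradient at every step.

After division by $dB$, the component of (10) in block $b\le2$ is $A_{t,b}u_b+O(\alpha)$. In block $b\ge3$ it is $\alpha A_{t,3}P_be_1/\hat\omega+O(\delta)$. The leading terms have norm at least $1/N$ and $\alpha d^{-5}$, respectively.

The last $d$ gradients already agree with the prescription, and all earlier ones are polynomially bounded. So Lemma A.1(c) gives
$$P_bz=Z[A]_{t,b}\,u_b+O(N^{-4})\quad(b\le2),\qquad P_bz=Z[A]_{t,3}\frac{P_be_1}{\|P_be_1\|}+O(d^5N^{-4})\quad(b\ge3).$$
We also have $\langle\hat e,u_1\rangle,\langle\hat e,u_2\rangle=O(\delta)$ and $\omega/\hat\omega=1+O(\delta)$. Hence each increment of $a(x)$ equals $-Z[A]_t+O(d^6N^{-4})$. Reference time $t=25N$ is reached in $O(N^2)$ steps, with total error $O(d^6/N^2)=o(1)$.

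For $t\ge0$, the inputs (10) change sign exactly under $t\mapsto t+12N$. Therefore $m_{t+12N,b}+m_{t,b}$ and $v_{t+12N,b}-v_{t,b}$ decay geometrically, at rates $\beta_1$ and $\beta_2$. All denominators are at least $1/{\rm poly}$, so
$$\|z_{t+12N}+z_t\|\le{\rm poly}\cdot\vartheta^t.$$
Thus $x_{t+24jN}=x_t+\text{tiny}$ for all $t\ge N$ and $j\ge0$. Together with (8), this keeps the error below $0.004$ forever. So the path stays in the boxes, and within a polynomial radius, which we take to be inside the cutoff.

On the lane, $\langle g_*,x\rangle$ decreases by (3). After the lane, $a_1+a_2\ge N$ and $\alpha|a_3|\le1$. So the path stays in the half-ball. Finally, (T4) and $\max\{|A_{t,1}|,|A_{t,2}|\}=1$ bound the $\ell_1$ norm of (10) from below by $d^{3/2}B/3$. ∎

### D.4 Delivering the algorithm to the right trap

Start from the function $G\langle e_1,x\rangle$ with $G=d^{3/2}B$, and nest seven levels of stages. The first has $U_{\rm in}=d^2$, which covers the initial $d$ steps. Levels 1 to 6 use the slope $G$ in (5). All probes have accuracy $\delta/d^{10}$. Condition (5) permits any turn by an angle of at most $\arccos(1/3)>60^\circ$.

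1. A flat stage in direction $e_1$ estimates $\bar u/\sqrt B$. It exits along $e_1+e_2$.
2. A plain stage turns to $e_2$.
3. A cone stage produces $\hat u_1$. It exits along $e_2-\langle e_2,\hat u_1\rangle\hat u_1$, which is allowed by (T1).
4. A cone stage produces $\hat u_2$. Its direction approximates that of $\sum_{b\ge2}P_be_2$. By (T1), block 2 is now the largest, with the required gap.

Since $\langle u_j,\bar u\rangle=\langle u_j,e_1\rangle/\|P_je_1\|$, we have
$$\omega=\langle\bar u,e_1\rangle-\sum_{j=1}^2\frac{\langle u_j,e_1\rangle}{\langle u_j,\bar u\rangle}.$$
Define $\hat\omega$ by substituting the estimates. By (T2), the true denominators have magnitude at least $1/d$. So $\hat u_1,\hat u_2,\hat\omega$ all have error at most $\delta$, and they determine $g_*$.

Levels 5 and 6 are plain. The exits of levels 4, 5 and 6 make three turns of at most $60^\circ$, ending in the direction $n_*={\rm sign}(g_*)/\sqrt d$, with ${\rm sign}(0)=1$.

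Level 7 is plain and has exit gradient $g_*$. Its slope is $\langle g_*,n_*\rangle=\|g_*\|_1/\sqrt d\in[dB/3,2dB]$, and (5) holds by (7). We place the trap in each of its ports. At any level, if a label makes these rules undefined or violates (5) or (7), we use exit gradient $Gn$ and leave that port empty.

The entry error at the traps is at most $d^{16}\cdot2dB=U$, whatever the accuracy of the probes. So we can first fix $N,\alpha,\delta$ and the radius of the trap. We then choose the port radii from level 7 back to level 1. There are boundedly many choices, each polynomial in the earlier ones. The final $F$ is therefore a linear function plus a poly-Lipschitz perturbation supported in a ball of polynomial radius, and it satisfies (1).

Use independent shifts at the different levels and in the trap. For typical $R$, all stages and the trap succeed with probability at least $0.96-56/d\ge0.95$.

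In levels 1 to 6, $\|\nabla F\|_1\ge\|\nabla F\|\ge d^{3/2}B$. In level 7, $\|\nabla F\|_1\ge\sqrt d\,\langle\nabla F,n_*\rangle\ge d^{3/2}B/3$. Lemma D.2 covers all later steps. The path stays within a polynomial radius, so $F(x_t)\ge-{\rm poly}$. ∎

## E Proof of Theorem 3.3(ii)

Put
$$\varepsilon_T=\sqrt{\frac{dB\,H\Delta}T},\qquad\eta_*=\sqrt{\frac\Delta{BHT}},\qquad\gamma=\frac{c_2H\eta_*}d,$$
where $c_2>0$ is a small constant. Then $\gamma d^{3/2}B=c_2\varepsilon_T$.

Running the algorithm on $\widetilde F(x)=\gamma\lambda F(x/\lambda)$ is, up to dilation by $\lambda$, the same as running it on $F$ with parameters $\bar\eta/\lambda$ and $\nu/\gamma$. By Assumption 2.1, $\nu/\gamma\le d^{3/2}/(c_2T)$, which is small enough for both propositions.

Let $F$ come from either proposition, and let $\lambda\ge\eta_*$. The Hessian is multiplied by $\gamma/\lambda\le c_2H/d$, and $\|\nabla\widetilde F\|\le{\rm poly}\cdot\sqrt{H\Delta/T}$. So $\widetilde F$ meets the hypotheses of Lemma A.2. It remains to check that $\widetilde F>-\Delta/2$ along the path.

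**Case 1: $\bar\eta\le\eta_*$.** Use Proposition 3.5 with $\lambda=\eta_*$. The gradient has $\ell_1$ norm at least $c_2\varepsilon_T$. For $t\le T$,
$$\widetilde F(x_t)\ge-\frac{c_2\Delta}{dBT}\,({\rm poly}+CdBT)>-\frac\Delta2.$$

**Case 2: $\eta_*<\bar\eta\le\sqrt{\Delta/H}$.** Use Proposition 3.6 with $\lambda=\bar\eta$. The gradient has $\ell_1$ norm at least $c_2\varepsilon_T/3$, and
$$\widetilde F(x_t)\ge-\gamma\bar\eta\cdot{\rm poly}\ge-\Delta\cdot{\rm poly}/\sqrt T>-\Delta/2.$$

In both cases, the joint probability of success over $R$ and the shifts is at least $0.98\cdot0.95>0.9$. By Fubini's theorem, some fixed choice of the shifts succeeds with probability at least $0.9$ over $R$. Lemma A.2 turns that function into a loss in $\mathcal F(H,\Delta)$ with the same successful paths.

**Case 3: $\bar\eta>\sqrt{\Delta/H}$.** No learning is needed here. Feed the algorithm the constant gradient $\varepsilon_Te_1$, and put
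$$\tau_t=\bar\eta\sqrt B\sum_{s=1}^t\frac{1-\beta_1^s}{\sqrt{1-\beta_2^s}}.$$
For typical $R$, each block gradient has norm at least $\varepsilon_Td^{-4}$. Since $\nu\le\varepsilon_T/T$, we get
$$\tau_t\,(1-Cd^8/T^2)\le\|x_t\|\le\tau_t.$$
The gaps of $(\tau_t)$ are comparable to $\bar\eta\sqrt B$. For $t\le T$, the error above is less than a quarter of the smallest gap.

Let $\psi$ be a staircase for $(\tau_t)$, and set
$$\widetilde F(x)=\varepsilon_T\big(\langle e_1,x\rangle+\psi(\|x\|)\big).$$
This function does not depend on $R$. At each iterate it has gradient $\varepsilon_Te_1$ and a nonnegative value. Everywhere, $\|\nabla\widetilde F\|\le C\varepsilon_T$ and
$$\|\nabla^2\widetilde F\|\le C\varepsilon_T/\bar\eta\le CH\sqrt{dB/T}\le c_0H/d.$$
Lemma A.2 completes the proof. ∎
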